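# Stability of Heterogeneous Data Centers with Redundancy When Jobs Consist of Several Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider heterogeneous Processor-Sharing servers where each task sends identical copies to all its compatible servers and ends when one copy is complete. For tasks that arrive independently, the stability threshold was found by Anton, Ayesta, Jonckheere and Verloop. We ask whether it survives when the same tasks, at the same rates, are consecutive steps of longer jobs. Without redundancy, the order of the tasks has no effect on the threshold.

Assuming that no server is compatible with all task types, we determine the task rate up to which the system is stable for every finite set of job routes. Capacities are arbitrary, and task sizes are i.i.d. with finite mean. If every type has a dedicated server among its fastest ones, the known threshold remains valid. In every other case, the answer is the rate that the data center would achieve by serving *one task at a time*. For redundancy-$d$ on $K>d\ge2$ servers of capacity $\mu$, the threshold falls from $K\mu/d$ to $\mu$. This is a worst-case result, and the routes that prove it are long and specially constructed.

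*Key words:* redundancy models; queueing networks; stochastic stability; processor sharing.

## 1 Introduction

Data centers replicate requests in order to protect them from slow or congested servers [11]. Anton et al. [2] showed that replication can also increase capacity. They considered Processor-Sharing (PS) servers with arbitrary capacities and compatibility constraints, and found the maximum arrival rate $\lambda^R$ when copies are identical. If the capacities are heterogeneous enough, $\lambda^R$ exceeds the threshold $\lambda^B$ of Bernoulli routing, which sends each task to one random compatible server.

In that model, every task arrives on its own. In applications, a task is often one step of a session or transaction, and is issued when the previous step ends. We ask whether this matters for stability, that is, whether it is enough to know the rate of each type of task.

Under Bernoulli routing it is enough, because the servers form a product-form network. One might expect the same under redundancy, since no task has priority and all sizes have the same law. We show that this fails except when redundancy has no effect at all. The copies that end up being cancelled can gather the jobs into a convoy. The convoy visits the task types one after another, and the rest of the data center does almost no useful work.

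Our findings are as follows.

- For every system in which no server is compatible with all types, we find the exact threshold for stability under all routes (Proposition 1). It equals $\lambda^R$ if each type has a dedicated server among its fastest ones. Otherwise it is the rate of serving one task at a time on a fastest compatible server.
- With $K\ge2$ identical servers, each having its own traffic, duplicating an arbitrarily small fraction of the tasks on two servers reduces this threshold to the capacity of one server.
- In the redundancy-$d$ model with homogeneous arrivals and $2\le d<K$, this threshold can exceed $\lambda^B$ only if the fastest server is more than $K$ times as fast as the slowest.

Section 2 reviews related work and Section 3 defines the model. Section 4 explains the mechanism on an example. Section 5 states the main result, and Section 6 compares redundancy with Bernoulli routing. Section 7 proves the main result from a sequence of intermediate statements, whose proofs are in the Appendix. Section 8 concludes.

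## 2 Related work

With independent exponential copies and FCFS servers, redundancy does not reduce the stability region [13]. With identical copies and PS, the homogeneous redundancy-$d$ system has threshold $K\mu/d$. This was proved for exponential sizes in [3] and for general sizes in [17]. Anton et al. [2] treat arbitrary capacities and compatibility structures, and [4] surveys the area. Stolyar [19] and Gao et al. [12] study jobs whose components are served in parallel. In all these works a job is dispatched once. We know of no earlier stability result for PS redundancy in which the completion of one task triggers the next.

PS networks without redundancy have product form for arbitrary routes [5, 15]. Bonald and Proutière [6] showed that insensitivity in PS networks corresponds to a balance property of the service rates. Lemma 7 below says that a continuous version of this property fails under redundancy. The logarithmic quantity that we use to exploit the failure is related to the entropy functions with which Bramson [8, 9] proved stability of other networks.

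Multiclass networks can be unstable although every load is below one. This is known for priority policies [16, 18] and for generalized processor sharing [1]; see [10] for an overview. Hansen et al. [14] study instability caused by simultaneous resource requirements. The closest result to ours is Bramson's construction of FIFO networks that are unstable at arbitrarily low load [7]. We borrow from that literature the plan of following a large population through cycles of growing length.

Bramson's networks combine slow and quick visits to the same queue. Here the servers treat all copies equally and all sizes have the same law. Moreover, the capacities, types and task frequencies are given, and only the routes may be chosen.

## 3 Model description

There are $K$ PS servers with capacities $\mu_s>0$. The smallest and largest capacities are $\mu_{\min}$ and $\mu_{\max}$. A *type* is a nonempty set $c$ of servers. The set of types is $\mathcal C$, and type $c$ has frequency $p_c>0$, with $\sum_cp_c=1$. We write
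$$\mu_c^*=\max_{s\in c}\mu_s .$$
A server is *dedicated* if it belongs to exactly one type, and *universal* if it belongs to all types.

A type-$c$ *task* places one copy at each server of $c$. All its copies have the same size, and all are removed when one is complete. Task sizes are i.i.d. and positive with unit mean. We make no other assumption on their distribution.

A *route* is a finite sequence of types. A *job* performs the tasks of its route in order, without pauses, and then leaves. A *workflow* is a finite set of routes with independent Poisson arrivals. It has *task rate* $\lambda$ if
$$\sum_{\text{routes}}(\text{arrival rate})\times(\text{number of type-}c\text{ tasks})=\lambda p_c\qquad\text{for all }c\in\mathcal C .$$
The model of [2] is the workflow whose routes have length one. We denote by $\lambda^R$ the threshold found there, which depends only on the capacities and frequencies.

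Let $N(t)$ be the number of jobs, starting from an empty system. We call the system *stable* if its busy periods have finite mean. We call it *unstable* if $\liminf_{t\to\infty}N(t)/t>0$ with positive probability.

**Definition 1.** The *guaranteed threshold* is the number $\lambda^G$ such that every workflow with task rate $\lambda<\lambda^G$ is stable, while for every $\lambda>\lambda^G$ some workflow with task rate $\lambda$ is unstable. The *serial rate* is
$$\lambda^{\rm ser}=\Big(\sum_{c\in\mathcal C}\frac{p_c}{\mu_c^*}\Big)^{-1}.$$

We use the following classical result [5], [15, Chapter 3]. Consider an open network of PS queues with Poisson arrivals, fixed routes and independent sizes. If all loads $\rho_s$ are below one, it has a stationary distribution in which the empty state has probability $\prod_s(1-\rho_s)$. In particular, it is stable. Under Bernoulli routing, therefore, every workflow is stable if
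$$\lambda<\lambda^B=\min_s\frac{\mu_s}{\sum_{c\ni s}p_c/|c|},$$
and some server is overloaded if $\lambda>\lambda^B$.

## 4 An illustrative example

This section gives intuition only and is not used in the proofs.

Take three servers of unit capacity and the types $A=\{1,2\}$, $B=\{2\}$ and $C=\{3\}$. A job performs many tasks of type $A$, then many of type $B$, then many of type $C$, and repeats this lap many times. The work in each run of tasks is then nearly deterministic.

Consider a large batch of jobs that have made almost the same progress. When two neighbouring jobs change type, the gap between them is multiplied by the ratio of the new service speed to the old one. Suppose a fraction $u$ of the batch is ahead of them. The ratios for the three changes are
$$A\to B:\ 1-u,\qquad B\to C:\ \frac{1-u}{u},\qquad C\to A:\ \frac{1-u}{u}.$$
The first is different because the cancelled copies of the $A$-tasks already occupy server 2.

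Gaps grow at the front of the batch and shrink at the rear. New jobs run through empty servers and join at the rear, and old jobs leave from the front. If the batch grows slowly, a job sees all values of $u$ about equally often during its life. What matters is therefore
$$\int_0^1\log\frac{(1-u)^3}{u^2}\,du=-1 .$$
The negative sign suggests that the batch holds together, in which case the three servers do the useful work of one. Without the redundant copy, the integral would be zero.

In other systems, such as homogeneous redundancy-$d$, the integral vanishes for a single batch. We will then split the batch into groups, and must also keep the groups in step.

## 5 Stability condition

### 5.1 Multi-type job multi-type server system

**Proposition 1.** *Assume that no server is universal.*

*(i) If every type $c$ contains a dedicated server of capacity $\mu_c^*$, then*
$$\lambda^G=\lambda^R=\min_{c\in\mathcal C}\frac{\mu_c^*}{p_c}.$$

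*(ii) Otherwise,*
$$\lambda^G=\lambda^{\rm ser}=\Big(\sum_{c\in\mathcal C}\frac{p_c}{\mu_c^*}\Big)^{-1}.$$

In case (i), the copy at the dedicated server always finishes first or ties, and the other copies have no effect. In case (ii), the threshold does not depend on how many copies are sent, or on how the types overlap, except through the numbers $\mu_c^*$.

### 5.2 Particular redundancy structures

**Redundancy-$d$.** Here the types are all sets of $d$ servers. Arrivals are called homogeneous if $p_c=1/\binom Kd$. For $2\le d<K$, no server is dedicated or universal, so case (ii) applies.

**Corollary 2.** *Under redundancy-$d$ with homogeneous arrivals, $2\le d<K$ and $\mu_1\le\dots\le\mu_K$,*
$$\lambda^G=\binom Kd\Big/\sum_{i=d}^K\binom{i-1}{d-1}\frac1{\mu_i}\ \in\ [\mu_d,\mu_K].$$

For identical servers, $\lambda^G=\mu$, whereas $\lambda^R=K\mu/d$. Instability thus occurs at server loads arbitrarily close to $d/K$, even if every copy is counted at its full size.

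**Nested systems.** A type strictly contained in another has no dedicated server.

**Corollary 3.** *If no server is universal and one type strictly contains another, then $\lambda^G=\lambda^{\rm ser}$.*

This covers the $W$-, $WW$- and $WWWW$-models of [2]. It also shows that $\lambda^G$ is discontinuous. With $K\ge2$ servers of capacity $\mu$ and equally frequent types $\{1\},\dots,\{K\}$, we have $\lambda^G=K\mu$. Giving the type $\{1,2\}$ any positive frequency makes $\lambda^G=\mu$.

## 6 When does redundancy improve stability

Since $\lambda^B$ does not depend on the workflow, Proposition 1 and Corollary 2 give the following comparison.

**Corollary 4.** *In case (ii) of Proposition 1, $\lambda^G>\lambda^B$ if and only if*
$$\sum_c\frac{p_c}{\mu_c^*}<\max_s\frac1{\mu_s}\sum_{c\ni s}\frac{p_c}{|c|}.$$
*In the setting of Corollary 2, this holds if $\mu_d>K\mu_1$, and only if $\mu_K>K\mu_1$.*

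For single tasks and distinct capacities, $\mu_d>d\mu_1$ is sufficient [2]. The heterogeneity needed for a guarantee over all routes thus grows with the number of servers. Table 1 shows both outcomes of the comparison.

*Table 1: Redundancy-2 with homogeneous arrivals and $\mu_s=\mu^{s-1}$. The values of $\lambda^R$ are from [2].*

| $K$ | $\lambda^B$ | $\lambda^R$ ($\mu=1.4$) | $\lambda^G$ ($\mu=1.4$) | $\lambda^R$ ($\mu=2$) | $\lambda^G$ ($\mu=2$) |
|---|---|---|---|---|---|
| 3 | 3 | 2.94 | 1.73 | 6 | 3 |
| 5 | 5 | 9.14 | 2.58 | 20 | 6.15 |
| 10 | 10 | 41.16 | 6.22 | 90 | 22.74 |

## 7 Proof of Proposition 1

### Sufficient stability condition

The next two statements are proved in Appendix A.

**Proposition 5.** *In any system, every workflow with $\lambda<\lambda^{\rm ser}$ is stable.*

**Proposition 6.** *In case (i), $\lambda^G=\lambda^R=\min_c\mu_c^*/p_c$.*

### Necessary stability condition

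From now on we are in case (ii). We fix $\lambda>\lambda^{\rm ser}$ and construct an unstable workflow. The proofs are in Appendices B and C.

At least two types are minimal for inclusion, since a unique minimal type would consist of universal servers. We list the types as $c_1,\dots,c_r$, with $c_1$ and $c_r$ minimal.

#### 7.1 Groups and loops

For a probability vector $x=(x_c)$, put
$$M_s(x)=\sum_{c\ni s}x_c,\qquad v_c(x)=\max_{s\in c}\frac{\mu_s}{M_s(x)},\qquad \omega=\sum_c\log v_c(x)\,dx_c .$$

**Lemma 7.** *There are distinct types $A,B,C$ and a positive probability vector $x^0$ near which $\omega$ is smooth and*
$$(\partial_C-\partial_B)\log v_A+(\partial_A-\partial_C)\log v_B+(\partial_B-\partial_A)\log v_C\ne0. \tag{1}$$

Consider $J$ *groups* with masses $\pi_1=2/(J+1)$ and $\pi_j=1/(J+1)$ for $j\ge2$. A *configuration* $\xi$ assigns a type $\xi(j)$ to each group, and $x(\xi)$ is the resulting vector of masses per type. A *transfer* changes the type of one group. A *loop* is a finite sequence of transfers that starts and ends with all groups in $c_1$.

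Suppose group $j$ moves from $c$ to $c'$, changing the mass vector from $x$ to $x'$. We attach two objects to this transfer.

The first describes gaps inside the moving group. With $x^u=(1-u)x+ux'$, the *stretch* is
$$\varrho(u)=v_{c'}(x^u)/v_c(x^u),\qquad 0<u<1 .$$
It is non-increasing. It lies between constant multiples of $1-u$ and $1/u$, so its logarithm is integrable.

The second describes the timing between groups. Suppose each group $i$ moves at the speed of its type and is ahead of schedule by a time $\tau_i$, its *lead*. The transfer then occurs a time $\tau_j$ early, and continuity of positions gives the new leads
$$\tau_j'=\tau_j,\qquad \tau_i'-\tau_j=\frac{v_{\xi(i)}(x)}{v_{\xi(i)}(x')}\,(\tau_i-\tau_j)\quad(i\ne j). \tag{2}$$

For a loop, let $\Phi$ be the composition of the linear maps (2). Let $\varrho_j$ be the product of the stretches of the transfers made by group $j$. Write $\operatorname{osc}\tau=\max_i\tau_i-\min_i\tau_i$.

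**Lemma 8.** *Let $J$ be large enough. For every $\epsilon>0$ there is a loop such that*
$$\operatorname{osc}(\Phi\tau)\le\epsilon\operatorname{osc}\tau\ \text{ for all }\tau,\qquad \int_0^1\log\varrho_j(u)\,du\le-1/\epsilon\ \text{ for all }j .$$

#### 7.2 The workflow

**Constants.** Fix such a $J$, and put $\kappa=4\mu_{\max}/(\mu_{\min}\min_j\pi_j)$. By Lemma 8, we can fix a loop $\xi^0,\dots,\xi^Q$ with
$$\operatorname{osc}(\Phi\tau)\le\tfrac12\kappa^{-r}\operatorname{osc}\tau,\qquad \int_0^1\log\Lambda_j(u)\,du\le-3, \tag{3}$$
where $\Lambda_j(u)=2(\kappa/u)^r\varrho_j(u)$. Next fix $\gamma>0$ so small that $g=\gamma/(1-e^{-\gamma})>1$ satisfies
$$g\lambda^{\rm ser}<\lambda,\qquad \int_0^1\log\Lambda_j(e^{-2\gamma}u)\,du\le-2\quad\text{for all }j. \tag{4}$$

Constants in $O(\cdot)$ may depend on the choices made so far, and on nothing else. Four further parameters are chosen in this order: a large integer $k$, a small $\theta>0$, a large integer $L$, and a large $b$. Put
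$$T=k^3,\qquad\beta=k^{-5},\qquad H=k^7,\qquad H'=H-3,\qquad V=H^3,$$
and $u_a=e^{-2\gamma}(H'-a)/H'$ for $0\le a<H'$. For each group $j$, define $d_0,\dots,d_{H+k}$ by
$$d_0=\frac{3\mu_{\max}}k,\qquad d_{a+1}=\begin{cases}\Lambda_j(u_a)\,d_a,&a<H',\\ V^{2(Q+r)}\,d_a,&a\ge H'.\end{cases} \tag{5}$$
Let $\varepsilon_*>0$ be the smallest of these numbers over all $a$ and $j$.

**Routes.** A *leg* of type $c$ and *length* $y$ is a run of $\lceil(1+\theta)Ly\rceil$ tasks of type $c$. A *lap* of group $j$ consists of:

1. a long leg of type $c_1$ and length $p_{c_1}T$;
2. for $q=0,\dots,Q$, a short leg of type $\xi^q(j)$ and length $v_{\xi^q(j)}(x(\xi^q))$;
3. for $l=2,\dots,r$, a long leg of type $c_l$ and length $p_{c_l}T$.

Groups that are on schedule spend one time unit in each short leg, and so perform the transfers of the loop one after another. They make the $r$ changes $c_1\to\dots\to c_r\to c_1$ all together. We call these changes *joint moves*.

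The workflow has three kinds of routes.

- The *main route* of group $j$ has $H+1$ laps and rate $\pi_j\alpha$, where $\alpha=g\lambda^{\rm ser}/(LHT)$.
- For $-H\le i\le-1$, the *starting route* $(i,j)$ has $H+i+1$ laps of group $j$, with the first leg shortened by $|i|\varepsilon_*$. Its rate is $L^{-2}$.
- For each $c$, a *filler route* has $L^2$ tasks of type $c$.

The main and starting routes generate type-$c$ tasks at a rate as close as we wish to $g\lambda^{\rm ser}p_c<\lambda p_c$. We choose the filler rates, which are $O(L^{-2})$, so that the total is exactly $\lambda p_c$.

A job on a main or starting route is *regular* if each of its tasks has size at most $\theta L$, and each of its legs of length $y$ has total size in $[Ly,(1+2\theta)Ly]$. Since sizes have unit mean, the probability of being regular tends to one as $L\to\infty$.

#### 7.3 The convoy

**A favourable event.** For all $i<0$ put $b_i=b(1+\gamma/H)^i$. With positive probability, the empty system receives $\lfloor\pi_jb_i\rfloor$ regular jobs of each starting route $(i,j)$, and nothing else, so quickly that none receives $L\varepsilon_*$ units of work. We take the end of this burst as time 0.

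Consider also the following event. For all $t\ge0$:

- for each $j$, the number of regular arrivals on main route $j$ in $(0,t]$ differs from $\pi_j\alpha t$ by at most $H^{-2}(b+\alpha t)$;
- the number of all other arrivals in $(0,t]$ is at most $H^{-2}(b+\alpha t)$.

By the strong law of large numbers, it has probability at least $1/2$ if $L$ and then $b$ are large. It is independent of the burst. We work on the intersection $\mathcal E$ of the two events. The rest of the argument is deterministic.

**Rounds and cohorts.** We will divide time into *rounds* $\nu=0,1,\dots$. Let $b_\nu$ be $\alpha$ times the real duration of round $\nu$, and put
$$n_\nu=b_{\nu-H}+\dots+b_{\nu-1}\qquad(\nu\in\mathbb Z).$$
During round $\nu$, each job has *mass* $1/n_\nu$, and time is measured in units of $Ln_\nu$. On this clock, round $\nu$ is an interval $[t_\nu,t_{\nu+1})$, with $t_0=0$. Thus
$$\frac{Hb_\nu}{n_\nu}=\frac{g\lambda^{\rm ser}}T\,(t_{\nu+1}-t_\nu). \tag{6}$$
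Let $x(t)$ be the vector of masses per type. We apply the formulas for $M_s$ and $v_c$ to it, and define the capped speed
$$\bar v_c(t)=\min\{V,\ v_c(x(t))\}.$$

For $i\ge0$, *cohort* $i$ consists of the regular main jobs that arrive in round $i$. We number their laps $i,\dots,i+H$. For $i<0$, it consists of the initial jobs on the routes $(i,j)$, with laps numbered $0,\dots,i+H$.

Each such job has a *position* on the infinite succession of laps of its group. Within a leg, the position is the length of the leg times the fraction of its work that is done. The current task contributes the service attained by its most advanced copy. An initial job of cohort $i$ starts from position $|i|\varepsilon_*$.

**Tracers.** A *tracer* of group $j$ is a fictitious point that follows the laps of that group, at speed $\bar v_c(t)$ in a leg of type $c$. Tracers of one group never pass each other.

Each group has tracers $G_i$, $i\ge-H-k$. For $i<0$, $G_i$ starts at time 0 from position $|i|\varepsilon_*$. For $i\ge0$, it is released at time $t_i+1/k$ from the beginning of lap $i$.

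In round $\nu$ we follow the tracers of *ages* $\nu-i=0,\dots,H+k$. The distance between those of ages $a$ and $a+1$ is *gap* $a$. The tracer of age $k$ is the *marker* of its group. Round $\nu$ ends when $G_{\nu+1-k}$ has begun lap $\nu+1$ in every group.

**The core.** We *discard* a job of cohort $i$ if it overtakes the tracer $G_{i-k}$ of its group. For $i\ge0$, we also discard it as *late* if it has covered a length less than $k$ by time $t_{i+1}$. Discarding is only bookkeeping: the job stays in the system. The other jobs of the cohort are *retained*. The *core* in round $\nu$ consists of the retained jobs of cohorts $\nu-H,\dots,\nu-k-2$.

**Proposition 9.** *On $\mathcal E$, the following hold for every $\nu\ge0$.*

**(I1)** *For all $i<\nu$,*
$$1+\frac\gamma{2H}\le\frac{n_{i+1}}{n_i}\le1+\frac{2\gamma}H,\qquad\Big|\frac{Hb_i}{n_i}-g\Big|\le\frac1k,$$
*and at most $k^{-13}n_i$ jobs of cohort $i$ are late.*

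**(I2)** *For $i\le\nu-2$, each retained job of cohort $i$ was at least $\varepsilon_*$ ahead of $G_{i+2}$ when that tracer started.*

**(I3)** *At time $t_\nu+1/k$, all tracers followed are in the first leg of lap $\nu$. In each group, older tracers are ahead of younger ones, and gap $a$ is at most $d_a$. The markers are within $k\beta$ of each other.*

*Moreover, throughout round $\nu$ the core has mass at least $1/2$, and $b+\alpha t=O(n_\nu)$, where $t$ is real time.*

By (I1), the real durations of the rounds tend to infinity, so the rounds cover all time. The last statement then gives $\liminf N(t)/t>0$ on $\mathcal E$. The workflow is therefore unstable. Together with Propositions 5 and 6, this proves Proposition 1.

## 8 Conclusion

Without redundancy, the stability threshold of a PS data center is determined by its task rates. With redundancy and no universal server, task rates guarantee no more than serial service, unless every type has a dedicated server among its fastest ones.

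Two questions remain. Our routes are very long, and we do not know the guaranteed threshold when route lengths are bounded. We also do not treat systems with a universal server, such as the $N$-model, for which Proposition 5 gives only a lower bound.

# APPENDIX

## A Proofs of the sufficient stability condition

**Proof of Proposition 5.** Choose a fastest server $s(c)$ in each type $c$. For every current or future task of a job in the system, take the remaining size of its copy at $s(c)$, divided by $\mu_c^*$. Let $W(t)$ be the sum of these quantities.

Arrivals increase $W$ according to a compound Poisson process of mean rate $\lambda/\lambda^{\rm ser}<1$. A server holds at most $N(t)$ copies, so each of the $N(t)$ current tasks decreases $W$ at rate at least $1/N(t)$. Cancellations can only decrease $W$ further. Hence $W$ is bounded by the workload of a stable M/G/1 queue, and busy periods have finite mean. ∎

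**Proof of Proposition 6.** Let $s(c)$ be a dedicated server of capacity $\mu_c^*$ in type $c$. Every other server of $c$ is no faster and holds at least as many copies. Each task therefore ends exactly when its copy at $s(c)$ is complete.

The jobs thus evolve as in a PS network with one queue per type and loads $\lambda p_c/\mu_c^*$. By the result quoted in Section 3, every workflow is stable if all these loads are below one. If one of them exceeds one, the workflow with routes of length one contains an overloaded M/G/1 queue and is unstable. This identifies both $\lambda^G$ and $\lambda^R$. ∎

## B Proofs of Section 7.1

**Proof of Lemma 7.** Ignore servers that belong to no type. Among servers that belong to exactly the same types, keep only a fastest one. This does not change the functions $v_c$, and the remaining linear forms $M_s$ are pairwise non-proportional. Outside finitely many hyperplanes, the maximum in $v_c(x)$ is therefore attained at a unique server, which is locally constant. We call it the *leader* of $c$.

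We first find a positive $x$, a server $s$, and types $A,B\ni s$ such that $s$ is the leader of $B$ but not of $A$. If $x_B$ is close to one, the leader of $B$ is one of its fastest servers, and the leader of any type $A\not\subseteq B$ lies outside $B$. There are two cases.

- If there are types $B\subsetneq A$, this pair works.
- Otherwise, let $B$ be a type with no dedicated server of capacity $\mu_B^*$. Its leader belongs to another type $A$, and $A\not\subseteq B$.

Since $s$ is not universal, there is a type $C\not\ni s$. Near $x$, the middle term of (1) equals $-1/M_s$. Each of the other two terms is $0$ or $\pm1/M_{s'}$ for a server $s'\ne s$. Reciprocals of pairwise non-proportional linear forms are linearly independent, because their poles differ. The sum is thus a nonzero homogeneous rational function, and it is nonzero at some probability vector $x^0$ near $x$. ∎

**Proof of Lemma 8.** We use two observations.

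(a) Reversing a transfer inverts the map (2). It also replaces $\varrho(u)$ by $1/\varrho(1-u)$, and so changes the sign of $\int_0^1\log\varrho$.

(b) Consider a sequence of transfers that returns to its initial configuration. If all groups that move have the same initial lead, the sequence leaves $\tau$ unchanged. Indeed, those leads remain equal and constant, and for any other group the ratios in (2) telescope.

*Aligning the groups.* For $1\le i<J$, consider the following loop. Groups $1,\dots,i$ move from $c_1$ to $c_r$, and then group $i+1$ follows. Groups $1,\dots,i$ return, and then group $i+1$ returns. Let $\Phi_i$ be its matrix, and let
$$U_i=\{\tau:\tau_1=\dots=\tau_i\}.$$
By (2), $\Phi_i$ maps $U_i$ into itself. By (b), it is the identity on $U_{i+1}$.

Write $v[y]$ for a speed when mass $y$ is in $c_r$ and mass $1-y$ is in $c_1$. Put $y=\pi_1+\dots+\pi_i$ and $z=\pi_{i+1}$. On $U_i$, the four stages multiply $\tau_{i+1}-\tau_1$ by
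$$\frac{v_{c_1}[0]}{v_{c_1}[y]}\cdot\frac{v_{c_r}[y]}{v_{c_r}[y+z]}\cdot\frac{v_{c_r}[y+z]}{v_{c_r}[z]}\cdot\frac{v_{c_1}[z]}{v_{c_1}[0]}=\frac{\sigma(y)}{\sigma(z)},\qquad \sigma(y):=\frac{v_{c_r}[y]}{v_{c_1}[y]}.$$
The function $\sigma$ is non-increasing. It is strictly decreasing near 0, because $c_r\not\subseteq c_1$. Since $2z\le y<1$ and $z=1/(J+1)$, the factor lies in $(0,1)$ when $J$ is large.

It follows that on $U_i$ the powers $\Phi_i^n$ converge to a map $P_i:U_i\to U_{i+1}$. By induction on $i$, the product $P_i\cdots P_1$ is a limit of matrices of loops. The product $P_{J-1}\cdots P_1$ maps every vector to a constant vector, and all loop matrices fix constant vectors. Hence some loop satisfies $\operatorname{osc}(\Phi\tau)\le\epsilon\operatorname{osc}\tau$.

*Compressing each group.* Fix $j$. Choose a configuration in which $j$ has type $A$ and the mass vector is within a constant multiple of $1/J$ of $x^0$. Let group $j$ alone move $A\to B\to C\to A$. By (b), the matrix of this sequence is the identity.

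The mass vector traces the boundary of a small triangle. The sum of $\int_0^1\log\varrho$ over the three transfers equals $\pi_j^{-1}\oint\omega$. For large $J$ the triangle lies where (1) has constant sign, so this integral is nonzero by Green's theorem. Reversing the direction if necessary, we make it negative.

To obtain a loop, go to the chosen configuration, run the triangle any number of times, and return along the reversed path. By (a), this loop has the identity matrix and contributes zero to $\int_0^1\log\varrho_i$ for $i\ne j$. Its contribution to $\int_0^1\log\varrho_j$ is as negative as we wish. Appending one such loop for each group to the aligning loop proves the lemma. ∎

## C Proof of Proposition 9

We work on $\mathcal E$. All estimates are made up to the first time that the total mass exceeds 2. Lemma 11 keeps that mass below $1+O(\beta)$, so this time never occurs. In particular, all copies and tracers have speed at least $\mu_{\min}/2$. For small $\theta$, the position of a regular job increases at rate at least $\mu_{\min}/3$.

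Suppose that (I1) holds for $\nu$. Then $\sum_{i\le\nu}n_i=O(Hn_\nu)$. By the lower bound on speeds, a leg or a round lasts $O(T)$. By (6), each completed round lasts at least a constant multiple of $T$. A leg therefore meets $O(1)$ rounds, and
$$b+\alpha t=O(n_\nu)\quad\text{at every real time }t\text{ in round }\nu. \tag{7}$$

The first lemma compares jobs with tracers.

**Lemma 10.** *If $\theta$ is small enough, given $k$, the following hold up to the end of any round $\nu$ for which (I1) holds.*

*(a) A job of a cohort that stays in one leg of type $c$ during an interval $I$ advances by at least $\int_I\bar v_c-1$.*

*(b) A job of a cohort that is at least $\varepsilon_*$ ahead of a tracer of its group stays ahead of it until the job departs.*

*(c) The jobs of the cohorts that overtake a given tracer of their group while it traverses one leg have total mass $O(1/V)$.*

*Proof.* (a) We prove the bound with 1 replaced by any given $\eta>0$. Put
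$$\phi_s(t)=\min\{V,\ \mu_s/M_s(x(t))\},$$
so that $\bar v_c=\max_{s\in c}\phi_s$. By (7) and the definition of $\mathcal E$, only $O(n_\nu)$ jobs are seen during a leg that meets round $\nu$. Each changes type $O(H)$ times. Hence the total variation of $\phi_s$ on $I$ is bounded in terms of $k$ alone.

Cut $I$ at the completion times of the job's tasks. Each piece $I'$ has length at most $2\theta/\mu_{\min}$. If $I'$ covers a whole task, the size of that task, divided by $L$, is at least
$$\max_{s\in c}\int_{I'}\phi_s\ \ge\ \int_{I'}\bar v_c-2|I'|\sum_s\Big(\sup_{I'}\phi_s-\inf_{I'}\phi_s\Big).$$
The error terms add up to at most $\theta$ times a constant depending on $k$. The two end pieces contribute $O(V\theta)$ to $\int_I\bar v_c$. Converting work into position loses $O(\theta T)$. For small $\theta$, the total error is below $\eta$.

(b) Suppose the job is at least $D$ ahead, with $2\eta\le D\le\varepsilon_*$. While both are in the same leg, the job stays at least $D/2$ ahead. Once the job has left that leg, the tracer moves at speed at most $V$ and the job at speed at least $\mu_{\min}/3$. When the tracer begins its next leg, the job is therefore ahead by at least a constant multiple of $D/V$.

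A route has $O(H)$ legs. Iterating gives a positive lower bound that depends only on $k$, and we take $\eta$ below half of it.

(c) Let the leg have type $c$ and length $y$. Call a time *capped* if $v_c(x(t))>V$. A regular job in the leg advances at rate at most $v_c(x(t))$, so it can gain on the tracer only at capped times. At such times, type $c$ has mass less than $\mu_{\max}/V$.

The capped times during the tracer's passage have total length at most $y/V$. The total service capacity is $\sum_s\mu_s$. Hence the jobs that gain at least $y/2$ on the tracer within the leg have mass $O(1/V)$.

Consider a job that overtakes in the first half of the leg. At the last capped time of that half, it is either still in the leg or has gained at least $y/2$. Consider next a job that overtakes in the second half. Either it was in the leg at the first capped time of that half, or it entered later and has gained at least $y/2$. Each of these sets of jobs has mass $O(1/V)$. ∎

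By (I2), Lemma 10(b) and the rule for discarding, once $G_{i+2}$ has started,
$$\text{the retained jobs of cohort }i\text{ lie between }G_{i+2}\text{ and }G_{i-k}\text{ until they depart.} \tag{8}$$
In particular, the core of each group lies between its marker and its oldest tracer.

**Lemma 11.** *Assume (I1) for $\nu$ and, if $\nu\ge1$, also (I2) and (I3) for $\nu-1$. Throughout round $\nu$:*

*(a) the core of group $j$ has mass within $\beta$ of $\pi_j$, and all jobs outside the core have total mass at most $\beta$;*

*(b) for $\nu-H<i<\nu$, the retained jobs of cohort $i$ in group $j$ have mass at least $e^{-2\gamma}\pi_j/H'$.*

*Proof.* By (7) and the definition of $\mathcal E$, the jobs that belong to no cohort have mass $O(H^{-2})$. A cohort $i<\nu$ has $\pi_jb_i+O(H^{-2}n_i)$ jobs in group $j$. At most $k^{-13}n_i$ of them are late. By Lemma 10(c), at most $O(H/V)n_i=O(k^{-14})n_i$ are discarded for overtaking.

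Summing over $i$, all discarded jobs have mass $O(k^{-6})$. The $k+2$ youngest cohorts have mass $O(k/H)=O(k^{-6})$. By (8), the retained jobs of cohorts $i<\nu-H$ have left by time $t_\nu$. The departure of cohort $\nu-H$ removes mass $O(1/H)$.

No retained job of a later cohort leaves before the oldest tracer of its group completes lap $\nu+1$. We apply the lemma only before that time, and Steps 2 and 3 below show that the round ends first. Since $b_{\nu-H}+\dots+b_{\nu-1}=n_\nu$, part (a) follows.

For (b), (I1) gives $b_i\ge(g-1/k)e^{-2\gamma}n_\nu/H$. Since $g>1$, the losses above do not affect the stated bound when $k$ is large. ∎

We now prove (I1)–(I3) by induction. For $\nu=0$, the definition of $b_i$ gives $n_{i+1}/n_i=1+\gamma/H$ and $Hb_i/n_i=g+O(1/H)$ for $i<0$, so (I1) holds. The initial positions give (I2). Up to time $1/k$, all tracers have the same speed, which is at most $2\mu_{\max}$. This gives (I3).

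Assume that the three statements hold for $\nu$.

**Step 1: the numbers $d_a$.** The function $h(u)=\log\Lambda_j(e^{-2\gamma}u)$ is non-increasing. Consider its values at the points $1,(H'-1)/H',\dots,1/H'$. The average of the first $a$ values is at most the average of all $H'$ values. By (4), the latter is at most $\int_0^1h\le-2$. Hence
$$d_a\le d_0e^{-2a}\quad(a\le H'),\qquad d_a\le d_0e^{-2H'+O(k\log k)}\quad(a>H'). \tag{9}$$

We carry out Steps 2 and 3 together, one transfer or joint move at a time. They show that before each such change, all tracers are within $O(1/k)$ of the schedule, up to a common shift of time. The tracers concerned therefore all change type within a time $O(1/k)$, before the next change begins.

The estimates for a change are valid as long as the oldest tracer has not left its new leg. They show that it stays within $O(1/k)$ of the start of that leg, so it does not leave it during the change.

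**Step 2: the gaps.** Tracers in the same type have the same speed. Suppose group $j$ passes from $c$ to $c'$, and the tracers of ages $a+1$ and $a$ do so at times $t\le t'$. Gap $a$ changes from $\int_t^{t'}\bar v_c$ to $\int_t^{t'}\bar v_{c'}$. It is thus multiplied by at most the supremum of $\bar v_{c'}/\bar v_c$ over $[t,t']$. This ratio is always at most $V^2$.

Let $a<H'$. By (8), the retained group-$j$ jobs of the $H'-a$ cohorts $\nu-H+1,\dots,\nu-a-3$ are ahead of the tracer of age $a+1$. They are also behind the oldest tracer. By Lemma 11(b), a mass of at least $u_a\pi_j$ from group $j$ is in type $c'$ throughout $[t,t']$.

In a joint move, this bounds the ratio by $\kappa/u_a$.

In a transfer, the cores of the other groups are in their scheduled types. Lemma 11(a) then gives, on $[t,t']$,
$$M_s\ge(1-O(\beta))\,M_s(x^{u_a})\quad(s\in c'),\qquad M_s\le(1+O(\beta))\,M_s(x^{u_a})\quad(s\in c).$$
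The second bound uses $M_s(x^{u_a})\ge(1-e^{-2\gamma})\pi_j$ for $s\in c$. The ratio is therefore at most $(1+O(\beta))\varrho(u_a)$.

For large $k$, the factors $1+O(\beta)$ over one lap have product at most 2. By (5), gap $a$ is at most $d_{a+1}$ at the end of the lap.

At intermediate times, gap $a$ is at most $O(u_a^{-Q-r})d_a$ if $a<H'$, and at most $2d_{a+1}$ otherwise. Now $1/u_a=O(1)$ for $a\le H'/2$, and $1/u_a=O(H)$ for all $a<H'$. By (9), gap $a$ is $O(e^{-a}/k)$ throughout the lap. Consequently, the tracers of one group stay within $O(1/k)$ of each other, and those of age at least $k-1$ stay within $\beta$ of each other.

**Step 3: the markers.** Their relative positions do not change while they are all in one type.

Consider a transfer of group $j$ from mass vector $x$ to $x'$. Until the oldest tracer of $j$ changes type, the markers have their scheduled speeds $v_c(x)$, up to $O(\beta)$. The marker of $j$ changes type within a further time $O(\beta)$. During that time the other markers have bounded speeds, because their cores are in their types. Afterwards, all markers have their scheduled speeds $v_c(x')$, up to $O(\beta)$.

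The leads of the markers thus change according to (2), with error $O(\beta)$. At both ends of the loop, all markers are in $c_1$. By (3), they end the loop within $\frac12\kappa^{-r}k\beta+O(\beta)$ of each other.

Suppose the markers are within $E$ of each other before a joint move. They all change type within a time $2E/\mu_{\min}$. Once a marker has done so, its core is in the new type, and its speed is at most $2\mu_{\max}/\min_j\pi_j$. After the move they are therefore within $\kappa E$ of each other.

After the $r$ joint moves, the markers are within $k\beta/2+O(\beta)$ of each other. The markers of the next round are within $\beta$ of the present ones. They are hence within $k\beta$ of each other.

**Step 4: growth.** In a long leg of type $c$, the whole core is in type $c$, except for a time $O(1)$ at the ends. The markers then have speed $\mu_c^*(1+O(\beta))$. The short legs take time $O(1)$. Thus
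$$t_{\nu+1}-t_\nu=\sum_c\frac{p_cT}{\mu_c^*}+O(1)=\frac T{\lambda^{\rm ser}}+O(1),$$
and (6) gives $Hb_\nu/n_\nu=g+O(1/T)$. Since $n_{\nu+1}-n_\nu=b_\nu-b_{\nu-H}$,
$$H\Big(\frac{n_{\nu+1}}{n_\nu}-1\Big)=g\Big(1-\frac{n_{\nu-H}}{n_\nu}\Big)+O(1/k).$$
By (I1), the right-hand side lies between $g(1-e^{-\gamma/2})$ and $g(1-e^{-2\gamma})$, up to $O(1/k)$.

The function $y\mapsto g(1-e^{-y})$ is strictly concave and fixes $0$ and $\gamma$. The first bound is therefore larger than $\gamma/2$, and the second is smaller than $2\gamma$. This proves the inequalities in (I1) for $i=\nu$.

**Step 5: the new jobs.** Suppose the whole core is in one of the minimal types $c_1$ or $c_r$. Every other type then contains a server with no core job. By Lemma 11(a),
$$\bar v_c\ge\mu_{\min}/\beta\quad\text{for every other type }c. \tag{10}$$
By Lemma 10(a), a job completes a long leg of such a type in time $O(\beta T)=O(k^{-2})$. All short legs together take time $O(1)$, whatever their types.

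*Cohort $\nu$.* The core stays in $c_r$ for a time of order $T$, ending $O(k\beta)$ before $t_{\nu+1}$. By (10), during this stay a new job covers length $k$ of its first leg in time $O(k\beta)$. A late job must therefore have arrived in the last $O(k\beta)$ time units of the round. On $\mathcal E$, the mass of such jobs is
$$O\Big(\frac{k\beta}{HT}\Big)+O(H^{-2})=O(k^{-14}).$$
This completes (I1) for $\nu+1$, so Lemma 11 applies to round $\nu+1$.

*Cohort $\nu-1$.* We claim that its retained jobs begin lap $\nu$ while the core is still in its first long leg. For $\nu=0$ they have already done so. For $\nu\ge1$, such a job has covered at least $k$ of lap $\nu-1$ at time $t_\nu$.

If the job is still in the first leg of that lap, it is in the same type as the markers, which are at distance $O(1/k)$ from the start of their own leg. By Lemma 10(a), it finishes the leg while the markers still have at least $k-2$ to go. That distance takes them a time of order $k$. The rest of the job's lap takes time $O(1)$, by (10). This proves the claim.

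Later in round $\nu$, the core stays in $c_r$ for a time of order $T$. By (10), the job reaches the last leg of lap $\nu$ by the end of this stay.

From $t_{\nu+1}$ on, the core is in $c_1$. By (10) again, the job begins lap $\nu+1$ by time $t_{\nu+1}+O(k^{-2})$. When $G_{\nu+1}$ is released at time $t_{\nu+1}+1/k$, the job is ahead of it by at least a constant multiple of $1/k$. By (9), this exceeds $\varepsilon_*$. Hence (I2) holds for $\nu+1$.

**Step 6: the new tracer.** By (10), all earlier tracers have begun lap $\nu+1$ before $G_{\nu+1}$ is released, so the order by age is preserved. The new gap 0 is at most the distance covered by the marker in that lap. This is at most $O(k\beta)+2\mu_{\max}/k\le d_0$. Steps 2 and 3 give the remaining parts of (I3) for $\nu+1$.

This completes the induction. The last statement of Proposition 9 follows from Lemma 11(a) and (7). ∎
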